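# LEVEL REDUCTIONS FOR THE MULTI-LEVEL FACILITY LOCATION PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Edwards gave two ways to rewrite a metric $k$-level facility location instance as a single-level one. The first is exact but exponentially large. The second has polynomial size for fixed $k$, but may triple the cost. We ask what lies between them when the new instance may have $h<k$ levels. We study reductions that are built without knowledge of the demands and must never underestimate the optimum, whatever the demands are. For fixed $k$ and $h$, the best worst-case loss of such a reduction of polynomial size is exactly $3-2(h-1)/(k-1)$. With $n$ points and size $\exp(n^\beta)$, where $1/(r+1)<\beta<1/r$, it is asymptotically $3-2(h-1)/\min\{r,k-1\}$ if $r\ge h$, and $1$ otherwise. The lower bounds need no complexity assumption. They hold even if the new instance is non-metric, a freedom that our constructions of superpolynomial size use. As an application, for unit demands and any $\beta>0$, we give a randomized algorithm that runs in time $\exp(O(n^\beta))$ and has an approximation constant below 3 that does not depend on the number of levels.

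# Chapter 1. Introduction

The candidate sites of a distribution network are usually known long before its demands are, and a planner may solve the same model for many forecasts. It is therefore attractive to simplify the model once, in a way that serves for every forecast. For a multi-level model, the obvious simplification is to remove levels, since the known algorithms become slower or less accurate as levels are added. This paper determines what removing levels costs.

## 1.1 Multi-Level Facility Location

### Problem Statement

A *$k$-level network* consists of facilities $F=F_1\cup\dots\cup F_k$ with costs $f_i\ge0$, clients $D$, and a metric $c$ on $F\cup D$. Distinct points may be at distance zero. We write $n=|F|+|D|$ and call $F_1$ the top level. The directed graph $G$ has an edge from every client to every facility of $F_k$, and from every facility of $F_{l+1}$ to every facility of $F_l$. A *route* for a client is a path in $G$ from that client to $F_1$. For a path $Q$, we write $\ell(Q)$ for its length and $f(Q)$ for the cost of its facilities.

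Given demands $d\in\mathbb R_{\ge0}^D$, a solution chooses a route for each client of positive demand. It pays once for each facility used, and it pays $d_j$ times the length of the route of client $j$. The optimal value is $\mathrm{OPT}(d)$.

We use the following result of Edwards. His proof lengthens no route and opens no facility, so it applies to any demands.

**Lemma 1 ([Edw01, Theorem 2]).** *Some optimal solution is a forest: all routes through a facility below the top level continue to the same facility, its parent.*

In a forest solution, we open only facilities that lie on some route.

### Previous Work

Aardal, Chudak and Shmoys [ACS99] gave a 3-approximation algorithm for arbitrary $k$. Zhang [Zha06] obtained 1.77 for $k=2$. Byrka and Rybicki [BR12] went below 3 for each fixed $k$, but their running time is exponential in $k$ and their guarantee tends to 3; see also [BLR13].

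Edwards [Edw01] gave two reductions to the single-level problem. The first makes a super-facility of every Steiner in-branching of $G$ and preserves the optimum. The second makes a super-facility of every path from $F_k$ to $F_1$ and loses a factor of at most 3; see also Ageev [Age02]. Edwards left open whether a reduction can be both small and exact, and whether overlapping paths improve the factor 3. Ageev, Ye and Zhang [AYZ04] refined the path reduction so that only the service cost is tripled. They also gave a recursive algorithm that solves one $(k-1)$-level and one single-level instance. Reducing the height of a tree is a standard device for the directed Steiner problem [Zel97], where the loss depends on the number of terminals.

For a single level, the hardness threshold $\approx1.463$ of Guha and Khuller [GK99] is now attained [Ope26, HMM26]. Krishnaswamy and Sviridenko [KS12] proved hardness 1.539 for two levels and 1.61 for many, under a standard complexity assumption. Together these results rule out an efficient exact reduction to the metric single-level problem, but they force a loss of only about 1.1. We know of no earlier study of the tradeoff between the size, the loss and the number of levels of a reduction.

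## 1.2 Level Reductions

### Problem Statement

Neither of Edwards' reductions looks at the demands. This is the only feature of them that we retain.

**Definition 1.** An *$h$-level reduction* of a network is an $h$-level instance on the same clients. Its facilities, called *super-facilities*, have arbitrary costs $\varphi\ge0$. Its service costs lie in $[0,\infty]$ and need not be metric. Its *size* is the number of super-facilities. Writing $\mathrm{OPT}'$ for its optimal value, we say that it has *loss* at most $\alpha$ if
$$\mathrm{OPT}(d)\le \mathrm{OPT}'(d)\le\alpha\,\mathrm{OPT}(d)\qquad\text{for every } d\in\mathbb R_{\ge0}^D .$$

A super-facility need not stand for any set of real facilities, and there is no limit on the time spent building the reduction. Our lower bound holds in this generality. The reductions that we construct are explicit, and their solutions convert to real solutions of no greater cost.

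### Results

Define
$$\rho(r,h)=3-\frac{2(h-1)}{r}\quad\text{for } r\ge h,\qquad\qquad \rho(h-1,h)=1 .$$
Fix $h<k$. Chapter 2 achieves loss $\rho(k-1,h)$ with polynomial size, and loss $\rho(r,h)$ with size $\exp(O(n^{1/(r+1)}\log n))$. Chapter 3 shows, for $h\le r\le k-1$, that any constant improvement on $\rho(r,h)$ requires size $\exp(\Omega(n^{1/r}))$ in the worst case. The best loss is therefore a step function of the size, as Table 1.1 illustrates.

**Table 1.1:** Best asymptotic loss for $k=5$ and size $\exp(n^\beta)$.

| | $0<\beta<\frac14$ | $\frac14<\beta<\frac13$ | $\frac13<\beta<\frac12$ | $\frac12<\beta<1$ |
|---|---|---|---|---|
| $h=1$ | 3 | 3 | 3 | 3 |
| $h=2$ | 5/2 | 7/3 | 2 | 1 |
| $h=3$ | 2 | 5/3 | 1 | 1 |
| $h=4$ | 3/2 | 1 | 1 | 1 |

For $h=1$, both of Edwards' reductions are essentially the best of their kind. A loss bounded below 3 needs $2^{\Omega(n)}$ super-facilities, even when $k=2$ and even if super-facilities overlap.

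Chapter 4 uses the decomposition behind the exact reduction to obtain a subexponential-time algorithm for unit demands, with a guarantee below 3 for any number of levels.

# Chapter 2. Reductions from $k$ Levels to $h$ Levels

Both constructions keep part of an optimal forest and replace the rest by shortest paths. As in the analysis of the path reduction in [AYZ04], a replaced edge is charged three times.

## 2.1 Paths

Choose *kept* levels $1=a_1<\dots<a_h\le k$ and set $a_{h+1}=k+1$. Block $b$ consists of the levels $a_b,\dots,a_{b+1}-1$.

For each path $Q$ of $G$ that has one facility on each level of block $b$ and no other node, create a super-facility of level $b$ and cost $f(Q)$. Let $v(Q)\in F_{a_b}$ be the last node of $Q$. Attach the super-facility to $v(Q)$ by a pendant edge, of length $\ell(Q)$ if $b\ge2$ and $2\ell(Q)$ if $b=1$. This defines a metric $h$-level instance. In it, a client $j$ assigned to $Q_h,\dots,Q_1$, with last nodes $v_h,\dots,v_1$, pays per unit of demand
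$$c_{jv_h}+\sum_{b=2}^h c_{v_bv_{b-1}}+2\sum_{b=1}^h\ell(Q_b). \tag{2.1}$$

**Theorem 2.** *For $1\le h<k$, every $k$-level network has an $h$-level reduction of size at most $khn^{k-h+1}$ and loss at most $\rho(k-1,h)$. It is a union of $k-1$ metric instances, and for each $d$ one of these alone attains the bound.*

*Proof.* The distance from any point $x$ to the first node of $Q_b$ is at most $c_{xv_b}+\ell(Q_b)$. Hence the real route through $Q_h,\dots,Q_1$ costs at most (2.1), and every solution converts to a real one of no greater cost.

Now take an optimal forest, with facility cost $z_F$ and service cost $z_C$. For each open facility $v$ of level $a_b$, open a shortest forest path from the bottom level of block $b$ to $v$. These paths are disjoint, so they cost at most $z_F$.

Assign each client to the paths of the kept facilities on its route. The first two terms of (2.1) total at most the length of that route. Also, $\ell(Q_b)$ is at most the length of the route inside block $b$. So the client pays at most its old length, plus twice the length of its edges that leave a facility whose level is not kept.

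Let $\{a_2,\dots,a_h\}$ range over the $k-1$ cyclic intervals of length $h-1$ in $\{2,\dots,k\}$. Each of these levels is kept $h-1$ times, so the average cost is at most $z_F+\rho(k-1,h)z_C$. Take the union of the $k-1$ instances, with infinite service cost between super-facilities of different instances. The size bound holds because a block has at most $k-h+1$ levels. □

## 2.2 Steiner Branchings

A larger reduction can afford super-facilities that contain small in-branchings.

**Definition 2.** A *bundle* is a pair $X=(B,v)$ with $B\subseteq F$ and *exit* $v\in F\cup D$. Its cost is $\varphi(X)=f(B)$. For a point $x$, let $c(x,X)$ be the length of a shortest path in $G$ from $x$ to $v$ whose nodes, other than $x$, lie in $B$. This is $0$ if $x=v$, and $\infty$ if there is no such path.

A *chain* is a sequence of bundles $p=(X_1,\dots,X_b)$, with exits $v_1,\dots,v_b$, such that $v_1\in F_1$. Its *price* for client $j$ is
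$$c_{pj}=c(j,X_b)+c(v_b,X_{b-1})+\dots+c(v_2,X_1).$$

If the price is finite, concatenating the paths gives a route of length $c_{pj}$. It ends at $v_1$ and uses only facilities of the bundles.

Fix a forest solution and an integer $r\ge0$, and put $s=n^{1/(r+1)}$. Let $w(v)$ be the number of clients routed through $v$, so that $1\le w(v)<n$. The *class* of $v$ is $\lfloor\log_s w(v)\rfloor\in\{0,\dots,r\}$. Deleting the forest edges between facilities of different classes splits the open facilities into *pieces*. A node of a piece is *minimal* if it has no child in that piece.

**Lemma 3.** *Each route meets pieces in strictly increasing order of class. Each piece has fewer than $s$ minimal nodes.*

*Proof.* The weight $w$ does not decrease along a route. The minimal nodes of a piece of class $i$ serve disjoint sets of at least $s^i$ clients each. All these clients pass through the top node of the piece, which serves fewer than $s^{i+1}$. □

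**Theorem 4.** *For $1\le h\le k$ and $r\ge h-1$, every $k$-level network has an $h$-level reduction of size $\exp(O(k^3n^{1/(r+1)}\log n))$ and loss at most $\rho(r,h)$.*

*Proof.* Each of the levels $2,\dots,h$ is a copy of the family of all bundles with $|B|\le k^3s$. Level 1 consists of those whose exit is in $F_1$. The service cost to $X$ is $c(j,X)$ from a client $j$, and $c(v,X)$ from a bundle with exit $v$. The size is as stated. Assignments are chains, so every solution converts to a real one of no greater cost.

Take an optimal forest and its pieces. Relabel each piece that contains a top-level facility as class $r$. All other pieces have class below $r$, and classes still increase along routes. Choose $J\subseteq\{0,\dots,r-1\}$ uniformly among the sets of size $h-1$. *Keep* the pieces with class in $J\cup\{r\}$ and *discard* the others.

For a kept node $v$ and a lower level $l$, consider the forest paths from level $l$ to $v$ whose nodes other than $v$ are all discarded. If there is one, let $Q(v,l)$ be a shortest. The bundle of a kept piece consists of the piece and the paths $Q(v,l)$ of its nodes. Its exit is the top node of the piece.

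By Lemma 3, a piece has at most $ks$ nodes, so its bundle has at most $k^3s$. The bundles are disjoint, because each discarded node has a unique nearest kept ancestor. Their total cost is thus at most $z_F$. Open the bundles of class $r$ on level 1, and those of the $b$th largest class of $J$ on level $b+1$.

Consider a maximal run of discarded nodes on a route. Suppose that it is entered from $x$, starts at a node $u$ of level $l$, and is followed by the kept node $v$. Let $e$ be the length of the route from $u$ to $v$. The path $Q(v,l)$ starts at some $u'$ and has length $e'\le e$, so
$$c_{xu'}+e'\le (c_{xu}+e+e')+e'\le c_{xu}+3e .$$
Send the client along $Q(v,l)$ instead. If its route misses a class of $J$, use the free bundle $(\emptyset,x)$ on the corresponding level, where $x$ is the client's current position.

An edge is charged three times only if it leaves a discarded facility. This never happens if $r=h-1$. Otherwise it happens with probability at most $1-(h-1)/r$. The expected cost is therefore at most $z_F+\rho(r,h)z_C$. □

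# Chapter 3. A Lower Bound for All Reductions

In our hard network, good solutions share facilities at $r+1$ different scales. A client of the reduction uses only $h$ super-facilities, so it leaves at least $r-h+1$ scales vacant. We show that a small reduction cannot distinguish concentrated demand from scattered demand at a vacant scale. It must then charge for a detour at each one.

The argument has four steps:

1. **Build the network.** We use a tree with a random, concentrated demand.
2. **Rank the super-facilities.** We sort them into scales by their load.
3. **Count the exposed pairs.** We show that super-facilities of large load say little about the random demand.
4. **Scatter the demand.** We mix many solutions to obtain a demand that is cheap in the reduction and expensive in the network.

Fix $1\le h\le r\le k-1$ and $0<\varepsilon\le1/(16r)$ with $1/\varepsilon$ an integer. Put $L_0=1$ and define the constants
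$$\pi_t=\frac{\varepsilon}{L_t},\qquad L_t=\varepsilon^{-2}\pi_{t-1}^{-h},\qquad \theta=\varepsilon^2\pi_r^h,\qquad K=\frac h\theta,\qquad q=\frac{2r}{\varepsilon\theta}.$$
The numbers $L_t/L_{t-1}$, $1/\pi_t$, $K$ and $q$ are integers, and $1>\pi_0>\dots>\pi_r$. Let $m$ be a large integer and put $N=m^r$.

### 1. Build the network

Take the complete $qm$-ary tree of depth $r$, with edges of length 1. Split the children of each internal node into $m$ groups of $q$. The set $V_t$ of nodes of depth $t$ is one level of facilities, each of cost $f_t=\varepsilon m^{r-t}$. Place a client at every leaf. If $k>r+1$, add $k-r-1$ levels on top, each a single free facility at the root. Then $n=\Theta(m^r)$.

Write $|d|$ for the total demand, and $d(u)$ for the demand at the leaves in the subtree of $u$.

**Lemma 5.** *Every $d$ satisfies*
$$\mathrm{OPT}(d)\ge r|d|+\sum_{t=1}^r\sum_{u\in V_t}\min\{f_t,\,2d(u)\}.$$
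*If $d\ne0$, then also $\mathrm{OPT}(d)\ge\varepsilon N$.*

*Proof.* A route traces a walk from a leaf to the root, so it crosses each of the $r$ layers of edges. Suppose that the client's ancestor $u\in V_t$ is closed. Then the walk visits another node of $V_t$. It crosses the edge above that node at least twice, and it also crosses the edge above $u$. So each $u$ contributes either $f_t$ or an extra $2d(u)$. The second claim holds because the root must be open. □

Grow a random subtree $T$ from the root. Each internal node of $T$ picks one child from each of its groups, uniformly and independently. Then $T$ has $m^t$ nodes of depth $t$, each with $m^{r-t}$ leaves of $T$ in its subtree. Let $d^T$ put unit demand on the $N$ leaves of $T$. Opening all of $T$ gives
$$\mathrm{OPT}(d^T)\le rN+(r+1)\varepsilon N\le(1+2\varepsilon)rN. \tag{3.1}$$

### 2. Rank the super-facilities

Consider an $h$-level reduction of loss $\alpha\le3$ whose size $M$ satisfies
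$$\ln(rM+1)\le\frac{\varepsilon m}{hK}. \tag{3.2}$$
For each $T$, fix an optimal solution of the reduction for $d^T$. In it, a leaf $j$ of $T$ uses a set $A_j$ of $h$ super-facilities and pays service cost $\lambda_j$. Let $\Phi$ be the facility cost. By (3.1),
$$\Phi+\sum_j\lambda_j=\mathrm{OPT}'(d^T)\le4rN. \tag{3.3}$$

The *load* of a used super-facility is the number of clients that use it. Its *rank* is the least $t\in\{0,\dots,r\}$ for which the load is at least $m^{r-t}/K$. The loads sum to $hN$, so:

- a super-facility of rank greater than $t$ has load less than $m^{r-t}/K$;
- at most $hKm^{t-1}$ super-facilities have rank less than $t$.

Let $S_t$ be the set of super-facilities of rank $t$, and let $H_t=(S_0,\dots,S_{t-1})$. These are functions of $T$.

**Definition 3.** Let $1\le t\le r$, and let $j$ be a leaf of $T$.

- The depth $t$ is *vacant* for $j$ if $A_j\cap S_t=\emptyset$.
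- A node $u\in V_t$ is *predicted* if $\Pr[u\in T\mid H_s]>\theta$ for some $s\in\{1,\dots,t\}$.
- The pair $(j,t)$ is *exposed* if $t$ is vacant for $j$ and the ancestor of $j$ in $V_t$ is not predicted.

Let $Y$ be the number of exposed pairs.

### 3. Count the exposed pairs

**Lemma 6.** *For sufficiently large $m$, $\mathbb E[Y]\ge(r-h+1-3r\varepsilon)N$.*

*Proof.* We first count vacant depths. Placing unit demand on $j$ alone, Lemma 5 gives
$$\varphi(A_j)+\lambda_j\ge\varepsilon N .$$
By (3.3), at most $8r/\varepsilon$ clients have $\lambda_j>\varepsilon N/2$. Every other client uses a super-facility of cost at least $\varepsilon N/(2h)$. By (3.3) again, at most $8rh/\varepsilon$ such super-facilities are used, and those outside $S_0$ have load below $N/K$.

The number of clients with $A_j\cap S_0=\emptyset$ is therefore at most $8r/\varepsilon+8r\theta N/\varepsilon$. For large $m$ this is at most $\varepsilon N$, since $\theta\le\varepsilon^3$. Each remaining client has at least $r-(h-1)$ vacant depths. So there are at least $(r-h+1-r\varepsilon)N$ pairs $(j,t)$ with $t$ vacant for $j$.

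Next, let $U_t$ be the set of predicted nodes of $V_t$. It is a function of $H_t$. For each $s$, the probabilities $\Pr[u\in T\mid H_s]$ sum to $m^t$ over $V_t$, so $|U_t|\le rm^t/\theta$.

Fix any set $U\subseteq V_t$ of at most this size, and condition on $T$ down to depth $t-1$. Then $|U\cap T|$ is a sum of independent indicators, one for each group of children. Its mean is at most $|U|/q\le\varepsilon m^t/2$. Hence
$$\mathbb E\big[e^{|U\cap T|}\big]\le e^{(e-1)\varepsilon m^t/2}\le e^{\varepsilon m^t}.$$

The value of $H_t$ is specified by a list of at most $hKm^{t-1}$ super-facilities with their ranks. So it takes at most $(rM+1)^{hKm^{t-1}}$ values, and by (3.2) this is at most $e^{\varepsilon m^t}$. Summing over the possible values of $U_t$ and applying Jensen's inequality,
$$\exp\big(\mathbb E|U_t\cap T|\big)\le\mathbb E\big[e^{|U_t\cap T|}\big]\le e^{2\varepsilon m^t}.$$
In expectation, then, at most $2\varepsilon N$ leaves of $T$ have a predicted ancestor in $V_t$. Subtracting this for each of the $r$ depths proves the lemma. □

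### 4. Scatter the demand

Form a rooted *sample tree* with $L_t$ nodes at stage $t$, for $t=0,\dots,r$. Each node of stage $t-1$ has $L_t/L_{t-1}$ children. Label it as follows.

- The root receives a sample of $S_0$.
- Each node of stage $t\ge1$ independently receives a sample of $S_t$, conditioned on the value of $H_t$ given by its ancestors.
- Each node $\sigma$ of stage $r$ then independently receives a sample $T^\sigma$ of $T$, conditioned on the sets $S_0,\dots,S_r$ along the path to $\sigma$.

Each $T^\sigma$ is distributed as $T$. Suppose that the paths to $\sigma$ and $\sigma'$ first differ at stage $s$. Then, given $T^\sigma$, the tree $T^{\sigma'}$ is distributed as $T$ conditioned on $H_s=H_s(T^\sigma)$.

A *token* is a node of the sample tree together with one super-facility of its set. Retain each token of stage $t$ with probability $\pi_t$, independently.

A *request* is a pair $e=(\sigma,j)$, where $j$ is a leaf of $T^\sigma$. It has $h$ tokens: each member of $A_j$, in the solution for $T^\sigma$, is paired with the node on the path to $\sigma$ whose stage is its rank. Let $p_e$ be the probability that all $h$ tokens are retained. The *weight* of the request is
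$$w_e=\begin{cases}1/(L_rp_e)&\text{if all its tokens are retained,}\\0&\text{otherwise.}\end{cases}$$
Given the samples, $w_e$ has mean $1/L_r$. Let $\tilde d_j$ be the total weight of the requests at client $j$. Then $\mathbb E|\tilde d|=N$.

**Lemma 7.** $\mathbb E[\mathrm{OPT}'(\tilde d)]\le\mathbb E[\mathrm{OPT}'(d^T)]$.

*Proof.* Open the super-facilities of the retained tokens. Their expected cost is at most
$$\sum_t L_t\pi_t\,\mathbb E[\varphi(S_t)]=\varepsilon\,\mathbb E[\Phi].$$
Serve each client as in the cheapest of its requests of positive weight. There are $L_r$ samples, and each request has mean weight $1/L_r$. So the expected service cost is at most $\mathbb E\sum_j\lambda_j$. □

**Lemma 8.** *Condition on $T^\sigma$. Let $(j,t)$ be exposed in $T^\sigma$, let $e=(\sigma,j)$, and let $u\in V_t$ be the ancestor of $j$. Then*
$$\mathbb E\big[w_e\,\tilde d(u)\mid T^\sigma\big]\le\frac{3\varepsilon f_t}{L_r}.$$

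*Proof.* For a request $e'=(\sigma',j')$, let $p_{ee'}$ be the product of the retention probabilities of the tokens common to $e$ and $e'$. We always have $p_{ee'}\ge\pi_r^h$. Given the samples, the mean of $w_ew_{e'}$ is $1/(L_r^2p_{ee'})$.

Since $\varepsilon f_t=\varepsilon^2m^{r-t}$, it suffices to show that
$$\sum_{e'}\frac1{L_r\,p_{ee'}}$$
has conditional mean at most $3\varepsilon^2m^{r-t}$. The sum runs over all requests with $j'$ in the subtree of $u$, including $e$ itself. We divide these into three kinds.

*(a) The paths to $\sigma$ and $\sigma'$ first differ at a stage $s\le t$.* As $u$ is not predicted, it lies in $T^{\sigma'}$ with conditional probability at most $\theta$. When it does, $\sigma'$ supplies $m^{r-t}$ requests. There are at most $L_r$ choices of $\sigma'$. The mean contribution is at most $\theta\pi_r^{-h}m^{r-t}=\varepsilon^2m^{r-t}$.

*(b) The paths agree through stage $t$, and $e,e'$ share no token of stage greater than $t$.* As $t$ is vacant, $e$ has no token of stage $t$. So all common tokens have stage less than $t$, and $p_{ee'}\ge\pi_{t-1}^h$. There are $L_r/L_t$ choices of $\sigma'$, each with at most $m^{r-t}$ requests. The contribution is at most $\pi_{t-1}^{-h}m^{r-t}/L_t=\varepsilon^2m^{r-t}$.

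*(c) The requests share a token of stage greater than $t$.* Its super-facility has rank greater than $t$ in the solution for $T^{\sigma'}$, so its load there is below $m^{r-t}/K$. As $e$ has $h$ tokens, each $\sigma'$ supplies at most $hm^{r-t}/K=\theta m^{r-t}$ such requests. The contribution is at most $\theta\pi_r^{-h}m^{r-t}=\varepsilon^2m^{r-t}$. □

**Lemma 9.** $\mathbb E[\mathrm{OPT}(\tilde d)]\ge rN+(2-12\varepsilon)\,\mathbb E[Y]$.

*Proof.* Apply Lemma 5 to $\tilde d$. When $\tilde d(u)>0$, distribute the term of $u\in V_t$ over the requests in its subtree:
$$\min\{f_t,2\tilde d(u)\}=\sum_e w_e\min\Big\{\frac{f_t}{\tilde d(u)},\,2\Big\}.$$
Drop the requests $e=(\sigma,j)$ for which $(j,t)$ is not exposed in $T^\sigma$. For the others, use the inequality $\min\{f/x,2\}\ge2-4x/f$, valid for $f,x>0$. By Lemma 8, each exposed pair of each of the $L_r$ samples contributes at least $(2-12\varepsilon)/L_r$ in expectation. □

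The lower bound now follows.

**Theorem 10.** *Fix $1\le h\le r\le k-1$ and $\delta>0$. There are a constant $a>0$ and $k$-level networks on tree metrics, with arbitrarily large $n$, such that every $h$-level reduction of loss at most $\rho(r,h)-\delta$ has size at least $\exp(an^{1/r})$.*

*Proof.* Take $\varepsilon<\delta/24$, and suppose that a reduction of loss $\alpha\le3$ satisfies (3.2). By (3.1), Lemma 7 and Definition 1,
$$\alpha(1+2\varepsilon)rN\ \ge\ \mathbb E[\mathrm{OPT}'(d^T)]\ \ge\ \mathbb E[\mathrm{OPT}'(\tilde d)]\ \ge\ \mathbb E[\mathrm{OPT}(\tilde d)].$$
By Lemmas 6 and 9, the right side is at least
$$\big(r+2(r-h+1)-18r\varepsilon\big)N=\big(\rho(r,h)-18\varepsilon\big)rN .$$
Hence $\alpha\ge\rho(r,h)-24\varepsilon>\rho(r,h)-\delta$. A reduction of loss at most $\rho(r,h)-\delta$ must therefore violate (3.2). Since $m=\Theta(n^{1/r})$, the theorem follows. □

Every demand used in this proof is a multiple of $1/L_r$. After the facility costs are scaled by $L_r$, the theorem also applies to reductions that need only handle integer demands, that is, co-located unit clients.

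**Corollary 11.** *Fix $1\le h<k$ and $r\ge1$, and let $1/(r+1)<\beta<1/r$. Consider the worst case, over $k$-level networks with $n$ points, of the best loss of an $h$-level reduction of size at most $\exp(n^\beta)$. Its limit superior as $n\to\infty$ is $\rho(\min\{r,k-1\},h)$ if $r\ge h$, and $1$ if $r<h$. For reductions of polynomial size, the best worst-case loss is $\rho(k-1,h)$.*

*Proof.* If $r<h$, apply Theorem 4 with parameter $h-1$. If $h\le r<k-1$, apply Theorems 4 and 10 with parameter $r$. In the remaining cases, apply Theorem 2, and Theorem 10 with parameter $k-1$. □

# Chapter 4. A Subexponential-Time Approximation Algorithm

In this chapter all demands are 1, and $k$ is part of the input. Fix an integer $1\le h\le\log_2n$ and put
$$s=n^{1/h},\qquad \tau=(12h+24)^{-3/2},\qquad \eta=\tau/3 .$$
The exact reduction of Theorem 4 has $k$ in its exponent. We first remove this dependence. We then solve a linear program over chains and round its solution.

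### 1. Compress the bundles

For facilities $u,v$ joined by a path in $G$, and an integer $1\le w\le n$, let $R(u,v,w)$ be a path from $u$ to $v$ that minimizes $f(R)+w\,\ell(R)$. It is found by a shortest path computation. This way of selecting paths comes from [AYZ04].

Let $\mathcal B$ consist of the bundles whose facility set is a union of at most $\kappa=\lceil s(2+\log_{1+\eta}s)\rceil$ such paths. Then $|\mathcal B|\le n(n^3+1)^\kappa$. So the set $P$ of chains of at most $h$ bundles from $\mathcal B$ has size $\exp(O(h^{3/2}n^{1/h}\log^2n))$.

We use the tree formulation of Byrka and Rybicki [BR12], applied to chains. For $q\in P$, let $\varphi_q$ be the cost of its last bundle, and let $q^-$ be $q$ without that bundle. Write $q\preceq p$ if $q$ is a prefix of $p$, allowing $q=p$. Set $y_\emptyset=1$, and omit the variables $x_{pj}$ of infinite price.
$$
\begin{aligned}
(\mathrm{LP}_{\mathrm{chain}})\qquad\min\quad&\sum_{q\in P}\varphi_qy_q+\sum_{p\in P}\sum_{j\in D}c_{pj}x_{pj}\\
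\text{s.t.}\quad&\sum_{p\in P}x_{pj}=1,&&\text{for each } j\in D,\\
&\sum_{p\succeq q}x_{pj}\le y_q\le y_{q^-},&&\text{for each } q\in P,\ j\in D,\\
&x\ge0 .
\end{aligned}
$$

**Lemma 12.** *The optimal value $z$ of $(\mathrm{LP}_{\mathrm{chain}})$ is at most $(1+2\eta)\,\mathrm{OPT}$.*

*Proof.* Split an optimal forest into pieces as in Lemma 3, with $r=h-1$. Split each piece further into *segments*, by deleting the edges across which $\lfloor\log_{1+\eta}w(\cdot)\rfloor$ changes.

Weights within a segment differ by a factor less than $1+\eta<2$. So no node has two children in its own segment, and each segment is a path. The path from a minimal node to the top of its piece contains at most $2+\log_{1+\eta}s$ segments, and every segment lies on such a path. Hence a piece has at most $\kappa$ segments.

Replace each segment $Q$, running from $u$ to $v$, by $R=R(u,v,w)$ with $w=w(u)$. The $w$ clients that enter $Q$ at $u$ now follow $R$. At most $\eta w$ other clients enter $Q$ at a later node. Each of these joins $R$ at the same level instead. By the triangle inequality through $u$, it reaches $v$ at a cost of at most its old entering edge plus $\ell(Q)+\ell(R)$. Apart from the entering edges, the new cost of the segment is at most
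$$f(R)+w\,\ell(R)+\eta w\big(\ell(Q)+\ell(R)\big)\le(1+2\eta)\big(f(Q)+w\,\ell(Q)\big).$$
The forest paid at least $f(Q)+w\,\ell(Q)$ for this segment.

Each piece has now become a bundle of $\mathcal B$, whose exit is the top node of the piece. Associate with each piece the chain of bundles leading down to it from the top level. This chain has at most $h$ bundles. These chains form an integer solution of cost at most $(1+2\eta)\,\mathrm{OPT}$. □

Fix an optimal solution $(x,y)$. Let $z_F$ be its facility cost and $C_j$ the fractional service cost of client $j$.

### 2. Filter and cluster

This step follows [LV92, STA97, ACS99, CS03]. For $0<\gamma\le1$, keep the cheapest $\gamma$ units of each client's assignment, splitting one chain's share if necessary. Let $g_j(\gamma)$ be the largest price kept, and let $\bar g_j(\gamma)=\gamma^{-1}\int_0^\gamma g_j$ be the average.

Scan the clients in nondecreasing order of $g_j+\bar g_j$. A client becomes a *center* unless one of its kept chains has the same first bundle as a kept chain of an earlier center. Each center opens one of its kept chains, chosen with probability proportional to the kept assignment. Call this procedure $\mathrm{Filter}(\gamma)$.

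**Lemma 13.** *$\mathrm{Filter}(\gamma)$ has expected facility cost at most $z_F/\gamma$. The expected service cost of client $j$ is at most $2g_j(\gamma)+\bar g_j(\gamma)$.*

*Proof.* Different centers use different first bundles. So each $q\in P$ is a prefix of an opened chain with probability at most $y_q/\gamma$, which gives the first claim.

A center pays $\bar g_j$ in expectation. If $j$ is blocked by the center $j'$, the two have routes of lengths at most $g_j$ and $g_{j'}$ to the same top-level facility. Hence $c_{jj'}\le g_j+g_{j'}$. By using the route opened by $j'$, client $j$ pays in expectation at most
$$g_j+g_{j'}+\bar g_{j'}\le2g_j+\bar g_j .\qquad\square$$

**Lemma 14.** *If $z_F\ge z/(2h+4)$, we can round $(x,y)$ to expected cost at most $3(1-\tau)z$.*

*Proof.* Let $U(\gamma)=z_F/\gamma+\sum_j(2g_j(\gamma)+\bar g_j(\gamma))$, the bound of Lemma 13. Draw $\gamma$ with density $\frac32\sqrt\gamma$ on $(0,1]$. Then $\mathbb E[1/\gamma]=3$. Exchanging the order of integration gives
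$$\mathbb E[2g_j+\bar g_j]=\int_0^1\big(3\sqrt t+3(1-\sqrt t)\big)g_j(t)\,dt=3C_j .$$
Thus $\mathbb E[U]=3z$.

The event $\gamma\le1/(12h+24)$ has probability $\tau$, and on it $U\ge6z$. Conditioned on its complement, the mean of $U$ is therefore at most
$$\frac{(3-6\tau)z}{1-\tau}\le3(1-\tau)z .$$
Run $\mathrm{Filter}(\gamma)$ with $\gamma$ drawn from this conditional distribution. □

### 3. Sample chains

When the facility cost is small, we can afford to repeat the tree rounding of Garg, Konjevod and Ravi [GKR00].

**Lemma 15.** *If $z_F<z/(2h+4)$, we can round $(x,y)$ to expected cost at most $\frac52z$.*

*Proof.* First run $\mathrm{Filter}(1/3)$. Its expected facility cost is at most $3z_F$. It gives client $j$ a route whose length $b_j$ satisfies
$$\mathbb E[b_j]\le2g_j(1/3)+\bar g_j(1/3)\le3C_j .$$

Then perform $2(h+1)$ independent rounds. In each round the empty chain is selected, and whenever $q^-$ is selected, $q$ is selected independently with probability $y_q/y_{q^-}$. Open the bundles of the selected chains. Each round has expected cost at most $z_F$.

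Fix a client $j$ and a threshold $t$. Let $\xi=\xi(t)$ be the total of $x_{pj}$ over the chains of price at most $t$. In one round, let $W$ be the sum of $x_{pj}/y_p$ over those of these chains that are selected. Then $\mathbb E[W]=\xi$. Writing $p\wedge p'$ for the longest common prefix, and summing over the same chains,
$$\mathbb E[W^2]=\sum_px_{pj}\sum_{p'}\frac{x_{p'j}}{y_{p\wedge p'}}\le(h+1)\xi .$$
The inequality holds because each of the at most $h+1$ prefixes of $p$ contributes at most 1 to the inner sum.

By Cauchy–Schwarz, $\Pr[W>0]\ge\xi/(h+1)$. So all rounds fail with probability at most $e^{-2\xi}\le1-\xi+e^{-2}$. Integrating over $0\le t\le b_j$, the expected service cost of $j$ is at most
$$C_j+e^{-2}\,\mathbb E[b_j]\le\tfrac32C_j .$$
The expected total is at most $(2h+5)z_F+\frac32(z-z_F)\le\frac52z$. □

**Theorem 16.** *For unit demands, any number of levels and any integer $1\le h\le\log_2n$, a randomized algorithm finds a solution of the metric multi-level facility location problem with expected cost at most*
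$$\big(3-(12h+24)^{-3/2}\big)\,\mathrm{OPT}.$$
*Its running time is $\exp(O(h^{3/2}n^{1/h}\log^2n))$ times a polynomial in the input length.*

*Proof.* Solve $(\mathrm{LP}_{\mathrm{chain}})$ and apply Lemma 14 or Lemma 15. Since $\frac52\le3(1-\tau)$, Lemma 12 bounds the ratio by $3(1-\tau)(1+2\eta)\le3-\tau$. □

Any constant $h>1/\beta$ gives a constant guarantee below 3 in time $\exp(O(n^\beta))$, up to the polynomial factor. Taking $h=\lfloor\log_2n\rfloor$ gives the guarantee $3-\Omega(\log^{-3/2}n)$ in quasi-polynomial time.

# Chapter 5. Concluding Remarks

For reductions of polynomial size that do not see the demands, the worst-case price of a level is now known. Each of the $k-1$ levels that can be removed adds $2/(k-1)$ to the loss. In particular, even $k-1$ levels cannot imitate $k$ levels, and this requires no assumption from complexity theory.

Several questions remain. The reductions of Theorem 4 are not metric, and we do not know whether metric ones can match them. The sizes in Theorems 4 and 10 differ by a logarithmic factor in the exponent. Our lower bound says nothing about reductions that are allowed to inspect the demands. Finally, we have not tried to optimize the guarantee of Theorem 16, and the rounding of [BR12] may well improve it.
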